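# On a Direct Proof of the Sine Bound for Ritz Values from Two Trial Subspaces of Equal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knyazev and Argentati showed that the ordered Ritz values of a real symmetric matrix on two trial subspaces of equal dimension differ by at most the spread of the spectrum times the gap between the subspaces.

We derive this theorem from a reflection in a plane and the existence of a nonzero solution of an underdetermined homogeneous linear system. The proof uses no eigenvalue perturbation theorem, principal vectors, matrix norm or matrix square root. The same reflection shows that the constant is sharp over the class of matrices with given extreme eigenvalues. We also give a short proof of the known extension, with the same constant, to all unitarily invariant norms. That proof uses Weyl's monotonicity theorem and Fan's dominance theorem, and avoids the Lidskii and pinching inequalities.

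*Key words:* Rayleigh quotient, Ritz values, gap, angles between subspaces, unitarily invariant norm

*MSC:* 65F15, 15A42

## 1 Introduction

Let $A$ be a real symmetric matrix of order $n\ge2$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Its Rayleigh quotient $\lambda(x)=(x,Ax)/(x,x)$ takes values in $[\lambda_{\min},\lambda_{\max}]$. For unit vectors $x$ and $y$ we write $\angle\{x,y\}=\arccos|(x,y)|$.

Let $\mathcal X$ and $\mathcal Y$ be $m$-dimensional subspaces of $\mathbf R^n$. We denote their orthogonal projectors by $P_{\mathcal X},P_{\mathcal Y}$, and we let the columns of $Q_{\mathcal X},Q_{\mathcal Y}$ be orthonormal bases of them. The Ritz values $\alpha_1\le\dots\le\alpha_m$ on $\mathcal X$ are the eigenvalues of $Q_{\mathcal X}^TAQ_{\mathcal X}$. Thus $\mathcal X$ has an orthonormal basis of Ritz vectors $x_1,\dots,x_m$ with $(x_i,Ax_k)=\alpha_i\delta_{ik}$. The Ritz values $\beta_1\le\dots\le\beta_m$ and Ritz vectors $y_1,\dots,y_m$ on $\mathcal Y$ are defined likewise.

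The largest angle between the subspaces is given by

$$
\cos\angle\{\mathcal X,\mathcal Y\}=\min_{x\in\mathcal X,\ \|x\|=1}\|P_{\mathcal Y}x\|, \tag{1}
$$

and its sine is the gap. The right-hand side of (1) is the smallest singular value of the square matrix $Q_{\mathcal Y}^TQ_{\mathcal X}$, so it is symmetric in $\mathcal X$ and $\mathcal Y$.

The main theorem of Knyazev and Argentati [2, Theorem 5] is the estimate

$$
\max_{j=1,\dots,m}|\alpha_j-\beta_j|\le(\lambda_{\max}-\lambda_{\min})\sin\angle\{\mathcal X,\mathcal Y\}. \tag{2}
$$

Their proof first treats $m=1$ by centering the spectrum and applying the Cauchy–Schwarz inequality. For general $m$, it aligns the two bases by a singular value decomposition and applies Weyl's perturbation theorem. It then takes an extreme eigenvector of the difference of the two compressed matrices and estimates the angle between the two images of that eigenvector.

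Later proofs cover all unitarily invariant norms. The one in [3] extends $A$ to a projector in a space of twice the dimension. The one in [4] uses matrix square roots and a generalized pinching inequality. Related results are a Hilbert space bound for the Hausdorff distance [5] and a bound with a vector of spreads, in which the angles replace their sines [7].

If only (2) is wanted, the method of [4] can be cut down to a comparison of $BP_{\mathcal X}B$ with $BP_{\mathcal Y}B$, where $B=(A-\lambda_{\min}I)^{1/2}$. This is the shortest route we can extract from earlier work. It still needs four tools: the square root, the equality of the nonzero spectra of $MM^T$ and $M^TM$, Weyl's theorem, and the formula $\|P_{\mathcal X}-P_{\mathcal Y}\|=\sin\angle\{\mathcal X,\mathcal Y\}$.

Our proof of (2) needs none of these and starts from the definitions above. For each $j$ we exhibit four unit vectors with $\angle\{x,y\}\le\angle\{\mathcal X,\mathcal Y\}$ and

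$$
\alpha_j-\beta_j\le\lambda(x)-\lambda(y)=(\lambda(u)-\lambda(v))\sin\angle\{x,y\}.
$$

Both steps have precedents. The inequality comes from the classical dimension count behind the theorems of Courant–Fischer and Weyl; see [8]. Combining it with a projection of one subspace onto the other is customary when one of them is invariant; see, e.g., [4, proof of Theorem 2.4]. The equality comes from writing $x=au+bv$ and $y=bu+av$. Such pairs, with $u$ and $v$ eigenvectors, are the extremal examples in [2, Theorem 2], and we use the fact that every pair has this form in suitable axes. A related identity, in terms of the Ritz vectors of the plane, is [9, Lemma 3.8]. The estimates in this paper are known, and our contribution is the shorter route to them.

Section 2 contains the identity for two vectors. Section 3 proves (2) and its sharpness. Section 4, which is not needed for (2), treats unitarily invariant norms.

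## 2 An Identity for Changes in the Rayleigh Quotient

Any two unit vectors are mirror images of each other, and we choose axes adapted to the mirror.

**Lemma 1** *For any unit vectors $x,y\in\mathbf R^n$ there are orthonormal vectors $u,v$, spanning a plane that contains $x$ and $y$, such that, with $s=\sin\angle\{x,y\}$,*

$$
xx^T-yy^T=s\,(uu^T-vv^T)\qquad\text{and}\qquad\lambda(x)-\lambda(y)=s\,(\lambda(u)-\lambda(v)). \tag{3}
$$

**PROOF.** In a plane containing $x$ and $y$, take orthonormal axes $u,v$ whose diagonal $u+v$ bisects the angle between $x$ and $y$. Reflection in this diagonal exchanges $u$ with $v$ and $x$ with $y$, so

$$
x=au+bv,\qquad y=bu+av.
$$

Label the axes so that $a^2\ge b^2$. In both differences in (3) the cross terms cancel, leaving (3) with $a^2-b^2$ in place of $s$. Finally,

$$
(a^2-b^2)^2=(a^2+b^2)^2-(2ab)^2=1-(x,y)^2=s^2.\qquad\square
$$

## 3 Changes in the Ritz Values

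We now prove the main theorem.

**Theorem 2** *Estimate (2) holds for every real symmetric matrix $A$ and any two $m$-dimensional subspaces $\mathcal X,\mathcal Y$ of $\mathbf R^n$.*

**PROOF.** Fix $j$. Choose a unit vector $x\in\operatorname{span}\{x_j,\dots,x_m\}$ orthogonal to $y_{j+1},\dots,y_m$. It exists because we impose $m-j$ homogeneous linear conditions on $m-j+1$ coefficients. Then $P_{\mathcal Y}x=\|P_{\mathcal Y}x\|\,y$ for some unit vector $y\in\operatorname{span}\{y_1,\dots,y_j\}$. Since $(x,y)=\|P_{\mathcal Y}x\|$, definition (1) gives $\angle\{x,y\}\le\angle\{\mathcal X,\mathcal Y\}$.

Now $\lambda(x)$ is a weighted average of $\alpha_j,\dots,\alpha_m$, and $\lambda(y)$ is a weighted average of $\beta_1,\dots,\beta_j$. Hence, by (3),

$$
\alpha_j-\beta_j\le\lambda(x)-\lambda(y)=(\lambda(u)-\lambda(v))\sin\angle\{x,y\}\le(\lambda_{\max}-\lambda_{\min})\sin\angle\{\mathcal X,\mathcal Y\}.
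$$

Exchanging $\mathcal X$ and $\mathcal Y$ gives the same bound for $\beta_j-\alpha_j$. $\square$

**Remark 3** *Unless $\sin\angle\{x,y\}=0$, the vectors $u,v$ lie in $\operatorname{span}\{x,y\}\subseteq\mathcal X+\mathcal Y$. The proof therefore also gives the refinement in [2, Remark 7], where $\lambda_{\max}$ and $\lambda_{\min}$ are replaced by the extreme values of the Rayleigh quotient on $\mathcal X+\mathcal Y$.*

Taking $u$ and $v$ to be extreme eigenvectors recovers the sharpness statement [2, Theorem 6]. The example below is a special case of the one given there.

**Theorem 4** *Let $1\le m<n$, $s\in(0,1]$ and $\lambda_{\min}\le\lambda_{\max}$ be given. There exist a symmetric matrix with these extreme eigenvalues and two $m$-dimensional subspaces with gap $s$ for which (2) is an equality.*

**PROOF.** Take orthonormal vectors $u,v$ and an $(m-1)$-dimensional subspace $\mathcal W$ orthogonal to both. Put $a=\sqrt{(1+s)/2}$, $b=\sqrt{(1-s)/2}$, $x=au+bv$ and $y=bu+av$. Define

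$$
A=\lambda_{\min}I+(\lambda_{\max}-\lambda_{\min})uu^T,\qquad
\mathcal X=\mathcal W+\operatorname{span}\{x\},\qquad
\mathcal Y=\mathcal W+\operatorname{span}\{y\}.
$$

The minimum in (1) is $(x,y)=\sqrt{1-s^2}$, so the gap is $s$. On each subspace, $\mathcal W$ supplies $m-1$ Ritz values equal to $\lambda_{\min}$. The remaining ones satisfy

$$
\alpha_m-\beta_m=\lambda(x)-\lambda(y)=s(\lambda_{\max}-\lambda_{\min}).\qquad\square
$$

## 4 Changes Measured in Unitarily Invariant Norms

The principal angles $\theta_1,\dots,\theta_m\in[0,\pi/2]$ are the angles whose cosines are the singular values of $Q_{\mathcal X}^TQ_{\mathcal Y}$. The next theorem involves all of them. It appears with an extra factor $\sqrt2$ as [2, Theorem 10]. The form below is [2, Conjecture 11], first proved in [3].

We write $r_+=\max\{r,0\}$, and $S\le T$ when $T-S$ is positive semidefinite. We use two textbook results.

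- *Weyl's monotonicity theorem* [1, Section III.2]. If $S\le T$ are symmetric, then each ordered eigenvalue of $S$ is at most the corresponding eigenvalue of $T$.
- *Fan's dominance theorem* [1, Section IV.2]. Let $d,e\in\mathbf R^m$. Suppose that, for every $k$, the sum of the $k$ largest $|d_j|$ is at most the sum of the $k$ largest $|e_j|$. Then $\|\operatorname{diag}d\|\le\|\operatorname{diag}e\|$ in every unitarily invariant norm.

The idea of using the square roots of both $A$ and $I-A$ comes from [3, 4]. The truncation at a level $t$ is adapted from Li and Mathias's proof of Lidskii's theorem [6]. We apply it to $P_{\mathcal X}-P_{\mathcal Y}$ before $A$ enters, so that one matrix $N$ serves both $A$ and $I-A$. The pinching step then reduces to the identity $\operatorname{tr}(AN)+\operatorname{tr}((I-A)N)=\operatorname{tr}N$.

**Theorem 5** *For $A$, $\mathcal X$ and $\mathcal Y$ as in Theorem 2 and every unitarily invariant norm,*

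$$
\|\operatorname{diag}(\alpha_1-\beta_1,\dots,\alpha_m-\beta_m)\|\le(\lambda_{\max}-\lambda_{\min})\,\|\operatorname{diag}(\sin\theta_1,\dots,\sin\theta_m)\|.
$$

**PROOF.** If $A$ is a multiple of $I$, both sides vanish. Otherwise we shift and scale $A$ so that $\lambda_{\min}=0$ and $\lambda_{\max}=1$. Put $s_j=\sin\theta_j$ and fix $t\ge0$.

The singular value decomposition of $Q_{\mathcal X}^TQ_{\mathcal Y}$ gives orthonormal bases $\{p_j\}$ of $\mathcal X$ and $\{q_j\}$ of $\mathcal Y$ with $(p_i,q_j)=\delta_{ij}\cos\theta_j$. If $s_j=0$, then $p_j=q_j$. The other pairs span mutually orthogonal planes. Applying Lemma 1 in each plane, we obtain an orthonormal family of vectors $u_j,v_j$ with

$$
P_{\mathcal X}-P_{\mathcal Y}=\sum_{s_j>0}s_j(u_ju_j^T-v_jv_j^T)\le N+tI,
\qquad N=\sum_{s_j>t}(s_j-t)u_ju_j^T\ge0. \tag{4}
$$

Let $B=A^{1/2}$ and $M=BQ_{\mathcal X}$. Since $MM^T=BP_{\mathcal X}B$ and $M^TM=Q_{\mathcal X}^TAQ_{\mathcal X}$, the eigenvalues of $BP_{\mathcal X}B$ are the nonnegative numbers $\alpha_j$ together with $n-m$ zeros. The same holds for $BP_{\mathcal Y}B$ and the $\beta_j$.

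Let $\gamma_1\le\dots\le\gamma_m$ be the $m$ largest eigenvalues of $C=B(P_{\mathcal Y}+N)B\ge0$. By (4) and $B^2\le I$,

$$
BP_{\mathcal Y}B\le C,\qquad BP_{\mathcal X}B\le C+tI.
$$

Monotonicity gives $\beta_j\le\gamma_j$ and $\alpha_j-t\le\gamma_j$. Therefore

$$
\sum_{j=1}^m(\alpha_j-\beta_j-t)_+\le\sum_{j=1}^m(\gamma_j-\beta_j)\le\operatorname{tr}C-\operatorname{tr}(BP_{\mathcal Y}B)=\operatorname{tr}(AN). \tag{5}
$$

Replacing $A$ by $I-A$ leaves $N$ unchanged. The Ritz values become $1-\alpha_j$ and $1-\beta_j$. Both lists are reversed, so their pairing is preserved, and (5) becomes

$$
\sum_{j=1}^m(\beta_j-\alpha_j-t)_+\le\operatorname{tr}((I-A)N). \tag{6}
$$

Adding (5) and (6) yields

$$
\sum_{j=1}^m(|\alpha_j-\beta_j|-t)_+\le\operatorname{tr}N=\sum_{j=1}^m(s_j-t)_+ .
$$

Now let $t$ be the $k$th largest of the $s_j$. For any set $J$ of $k$ indices,

$$
\sum_{j\in J}|\alpha_j-\beta_j|\le kt+\sum_{j=1}^m(|\alpha_j-\beta_j|-t)_+\le kt+\sum_{j=1}^m(s_j-t)_+ .
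$$

The right-hand side is the sum of the $k$ largest $s_j$, so Fan's theorem gives the result. $\square$

## 5 Conclusions

- For trial subspaces of equal dimension, the bound of Knyazev and Argentati follows from one dimension count and one identity in a plane.
- The same argument gives the refined constant on $\mathcal X+\mathcal Y$, and the vectors in the identity supply the example of sharpness.
- The extension to unitarily invariant norms, without the factor $\sqrt2$, follows from Fan's theorem after adding two trace inequalities obtained from Weyl monotonicity.
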